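\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Linear Time-Invariant Algorithms with One Gradient per Iteration Are Suboptimal When Strong Convexity Holds Only on the Constraint Subspace}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study minimization under linear equality constraints when the objective has a globally Lipschitz gradient and is strongly convex on the constraint subspace, with condition number $\kappa$, but may be nonconvex elsewhere. We consider linear time-invariant (LTI) algorithms that evaluate one gradient per iteration, are tuned to fixed bounds on the spectrum of the constraint matrix, and converge from every reachable state. With a fixed number of matrix multiplication rounds per iteration, their time constant is $\Omega(\kappa^{1/2+1/(2d+2)})$, where $d$ is the order of their dynamics along the subspace. For momentum methods, where $d=2$, the exponent $2/3$ is sharp. In general, the exponent is attained with order $d+1$. Whatever the order and the number of rounds per iteration, $\Omega(\sqrt{\kappa}\log\kappa)$ rounds are needed per time constant. A periodic algorithm needs only $O(\sqrt{\kappa}(\log\log\kappa)^2)$, so no algorithm in this LTI class is order-optimal. The loss does not occur for quadratic objectives. In distributed optimization with nonconvex local functions, it follows that the $\log\kappa$ factor in the communication cost of Mudag, conjectured to come from a loose analysis, is necessary for that algorithm.
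\end{abstract}

\section{Introduction}
Many gradient algorithms consist of a linear time-invariant (LTI) system in feedback with the gradient of the objective. This structure allows exponential rates to be certified by integral quadratic constraints (IQCs) \cite{lessard,sundararajan}, and in the basic problem classes it costs nothing. For smooth strongly convex functions, the triple momentum method \cite{vanscoy} matches the asymptotic rate of the oracle lower bound \cite{drori}. For quadratics, periodic schedules do not improve on the heavy-ball method \cite{wu}.

The same is true under linear equality constraints if the objective is strongly convex everywhere. Let $\kappa$ and $\chi$ be the condition numbers of the objective and of the Gram matrix of the constraints. LTI primal-dual algorithms reduce the error by a constant factor with $O(\sqrt\kappa)$ gradients and $O(\sqrt{\chi\kappa})$ matrix multiplications \cite{kovalev,salim,lilin}, which is optimal \cite{scaman,salim}.

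On the other hand, Li and Nagahara \cite{linagahara} showed by a frequency-domain argument that augmented primal-dual dynamics need curvature only along the constraint subspace; see also \cite{lizhu}. Their distributed application goes on to consider nonconvex objectives. This raises the question of how fast an LTI algorithm can be when the constraints must make up for a lack of convexity outside the subspace. The closest result is that of Ye et al.\ \cite{ye}. Their LTI algorithm Mudag allows nonconvex local functions and uses $O(\sqrt{\chi\kappa}\log\kappa)$ communication rounds per constant factor of accuracy. They conjectured that the logarithm comes from a loose inequality and may be removable. Oracle lower bounds for consensus optimization \cite{scaman,yarmoshik} apply to time-varying algorithms as well, so they cannot detect a cost of time invariance.

In this work, we show that such a cost exists. For LTI algorithms with one gradient per iteration, as in Definitions~\ref{def:lti} and~\ref{def:tau}, and for fixed $\chi\ge4$, we prove the following.
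\begin{itemize}
\item With bounded order and a bounded number of rounds per iteration, the time constant exceeds $\sqrt\kappa$ by a power of $\kappa$. For momentum methods its best possible order is $\kappa^{2/3}$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}), although $\sqrt\kappa$ is attainable on quadratics (Theorem~\ref{thm:quad}).
\item With any order and any number of rounds per iteration, the best number of rounds per time constant is $\Theta(\sqrt\kappa\log\kappa)$. A periodic algorithm is faster by an unbounded factor (Theorem~\ref{thm:periodic}).
\end{itemize}
The main new step is a construction that turns small oscillations across the subspace into a force along it. It gives a necessary frequency-domain condition for convergence. We combine this condition with an inequality of Bernstein--Walsh type and with Tannenbaum's gain margin argument \cite{tannenbaum}, which was applied to optimization in \cite{ugrinovskii,wu}. Fitting a function to a prescribed nonconvergent orbit is familiar from counterexamples for the heavy-ball method \cite{lessard,goujaud}.

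\text{Notation:} The Euclidean norm is $\|\cdot\|$, the Kronecker product is $\otimes$, and $\log$ is the natural logarithm. We identify $\mathbb{R}^2$ with $\mathbb{C}$ when convenient. The symbol $C_d$ denotes a constant that depends only on $d$ and may change from line to line.

\section{Preliminaries}
We consider the problem
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb{R}^n} f(x)\quad\text{subject to } Tx=0 .
\end{equation}
Let $W=T^\top T$. We write $\bar x$ for the orthogonal projection of $x$ onto $\ker T$, and $x^\perp=x-\bar x$. The restriction of $f$ to $\ker T$ is denoted by $F$.

\begin{assumption}\label{as:lip}
$\nabla f$ is $l$-Lipschitz on $\mathbb{R}^n$.
\end{assumption}
\begin{assumption}\label{as:sc}
$F$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}
\begin{assumption}\label{as:spec}
The nonzero eigenvalues of $W$ lie in $[1/\chi,1]$, where $\chi\ge4$.
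\end{assumption}

A pair $(f,T)$ satisfying these assumptions, in any dimension, is called an \emph{instance}. It has a unique solution $x^*$. Convexity of $f$ on $\mathbb{R}^n$ is not assumed. We set
\begin{equation}\label{eq:gamma}
\kappa=\frac l\mu,\qquad
\gamma=\log\frac{\sqrt\chi+1}{\sqrt\chi-1}\in\Big[\frac{2}{\sqrt\chi},\frac{3}{\sqrt\chi}\Big].
\end{equation}

We will use the standard Chebyshev filter \cite{scaman,salim}. The Chebyshev polynomial of degree $K$ for $[1/\chi,1]$, normalized to equal $1$ at $0$, is bounded by $2e^{-K\gamma}$ on that interval. Hence, for $\delta\in(0,1)$, there is a polynomial $\Pi$ in $W$ of degree $\lceil\frac12\sqrt\chi\log(2/\delta)\rceil$ such that
\begin{equation}\label{eq:filter}
\overline{\Pi x}=\bar x,\qquad \|(\Pi x)^\perp\|\le\delta\|x^\perp\| .
\end{equation}

\section{Time-Invariant Primal-dual Algorithms}
With $\nu$ denoting $T^\top$ times the multiplier, the Euler discretization of the dynamics in \cite{linagahara} reads
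\begin{equation}\label{eq:euler}
\begin{aligned}
x_{k+1}&=x_k-\eta\left(\nabla f(x_k)+\nu_k+\alpha Wx_k\right),\\
\nu_{k+1}&=\nu_k+\eta Wx_k .
\end{aligned}
\end{equation}
We allow arbitrary memory and arbitrary coefficients.

\begin{definition}\label{def:lti}
An \emph{LTI algorithm with $K\ge1$ rounds} is
\begin{equation}\label{eq:lti}
\begin{aligned}
\xi_{k+1}&=A(W)\xi_k+B(W)u_k,\\
x_k&=(C\otimes I_n)\xi_k,\qquad u_k=\nabla f(x_k).
\end{aligned}
\end{equation}
Here $A(s)$ and $B(s)$ are $m\times m$ and $m\times1$ matrices of real polynomials of degree at most $K$, evaluated at $W$ blockwise, and $C\in\mathbb{R}^{1\times m}$. The data $m,A,B,C$ may depend on $\mu,l,\chi$, but not on the instance. Let
\[
G_s(z)=C(zI-A(s))^{-1}B(s).
\]
The \emph{order} $d$ of the algorithm is the McMillan degree of $G_0$.
\end{definition}

\begin{definition}\label{def:tau}
A state is \emph{reachable} if some finite input sequence steers $\xi=0$ to it. The algorithm has \emph{time constant} $\tau$ if $\|x_k-x^*\|=O(e^{-k/\tau})$ for every instance and every reachable initial state. The implied constant may depend on both.
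\end{definition}

\begin{remark}
A round may multiply any number of vectors by $W$. The order counts only the dynamics along $\ker T$, so it does not restrict the dual or tracking variables. Algorithm \eqref{eq:euler} has $d=1$, and the constant-parameter accelerated algorithms of \cite{kovalev,salim,lilin,ye,quli} have $d=2$. Definition~\ref{def:tau} asks less than global exponential stability. In particular, it respects conserved quantities such as $\bar\nu_k=0$.
\end{remark}

Fix an algorithm with time constant $\tau$. Put $\rho=e^{-1/\tau}$, $r=1+1/(20\tau)$, $\mathcal U=\{|z|>\rho\}\cup\{\infty\}$ and
\begin{equation}\label{eq:P}
P_s(z)=\frac{G_s(z)}{1-2\mu G_s(z)}=\sum_{j\ge1}p_j(s)z^{-j}.
\end{equation}
This is the transfer function from $u-2\mu x$ to $x$ on the eigenspace of $W$ for the eigenvalue $s$. Since $p_j=C(A+2\mu BC)^{j-1}B$, we have $\deg p_j\le jK$.

Let us first collect what follows from quadratic objectives.

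\begin{lemma}\label{lem:quad}
Let $\kappa\ge64$. Then:
\begin{enumerate}
\item[(i)] $P_s$ has no pole in $\mathcal U$ for $s\in\{0\}\cup[1/\chi,1]$;
\item[(ii)] $\tau\ge\sqrt\kappa/3$ and $1/P_0(r)\in[-3\mu,-\mu]$;
\item[(iii)] if $|P_0|\le\beta/l$ on a circle $|z|=R\ge1$, where $0<\beta\le1/4$, then
\[
1+\tau\log R\ge\frac{\sqrt\kappa}{3}\log\frac1{2\beta}.
\]
\end{enumerate}
These conclusions need convergence only from $\xi_0=0$.
\end{lemma}
\begin{proof}
Let $We=se$ with $e\ne0$, and take $f(x)=\frac h2\|x\|^2-e^\top x$ with $h\in[\mu,l]$. From $\xi_0=0$, the difference $x_{k-1}-x_k$ equals $e$ times the $k$th Markov parameter of $G_s/(1-hG_s)$. These parameters are therefore $O(\rho^k)$, and this function has no pole in $\mathcal U$. Taking $h=2\mu$ gives (i). For $s=0$ we have $x_k\to e/h$, so its value at $z=1$ is $-1/h$.

Thus $H=1/G_0$ omits $[\mu,l]$ on $\mathcal U$, with $H(1)=0$ and $H(\infty)=\infty$. The functions
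\[
\psi=\sqrt{\frac{1-H/\mu}{1-H/l}},\qquad S=\frac{\sqrt\kappa-\psi}{\sqrt\kappa+\psi}
\]
are then holomorphic on $\mathcal U$, with $\mathrm{Re}\,\psi>0$ and $|S|<1$. Moreover $\psi(1)=1$, $S(\infty)=0$ and $-\log S(1)\le3/\sqrt\kappa$.

The Schwarz lemma gives $S(1)\le\rho$, so $\tau\ge\sqrt\kappa/3>1$. Hence $r-1\le(1-\rho)/10$. The number $\psi(r)$ is real, and Harnack's inequality in the disc $|z-1|<1-\rho$ gives $9/11\le\psi(r)\le11/9$. Since $H/\mu=(1-\psi^2)/(1-\psi^2/\kappa)$, we get $|H(r)|\le\mu$. As $1/P_0=H-2\mu$, this proves (ii).

For (iii), the identity $H=\frac{l+\mu}2-\frac{l-\mu}4(S+S^{-1})$ gives $|S|\le l/|H|$. On $|z|=R$ we have $|H|\ge l/\beta-2\mu\ge l/(2\beta)$, so $|S|\le2\beta$. The three-circles theorem on $\rho<|z|\le R$ yields
\[
-\log S(1)\ge\frac{\log(1/\rho)}{\log(R/\rho)}\log\frac1{2\beta},
\]
and (iii) follows.
\end{proof}

\section{Lower Bounds in the Frequency Domain}
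\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\ge64$, and let an LTI algorithm of order $d$ with $K$ rounds have time constant $\tau$ under Assumptions~\ref{as:lip}--\ref{as:spec}. Then
\begin{equation}\label{eq:lowa}
\tau\ge c\,e^{-3K/\sqrt\chi}\,\kappa^{\frac12+\frac1{2d+2}} .
\end{equation}
If $\kappa\ge\kappa_0$, and either $\tau\le\kappa^{3/4}$ or $\chi\le\kappa^{1/3}$, then also
\begin{equation}\label{eq:lowb}
K\tau\ge\tfrac1{45}\sqrt{\chi\kappa}\,\log\kappa .
\end{equation}
If $CB(0)\neq0$, both bounds remain true when convergence is required only from $\xi_0=0$.
\end{theorem}
\begin{proof}
We proceed in four steps.\\
\textbf{Step 1}: the gain across the subspace must be small.\\
We claim that there is an absolute constant $c_1\ge2$ such that $\tau\le\kappa/c_1$ implies
\begin{equation}\label{eq:small}
|P_s(z)|\le\varepsilon:=\frac{c_1\tau}{\kappa l}
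\quad\text{for } |z|\ge r,\ s\in[1/\chi,1].
\end{equation}
Suppose not. By Lemma~\ref{lem:quad}(i) and the maximum principle, $|P_s(z)|>\varepsilon$ for some such $s$ and some $z$ with $|z|=r$. Set $\alpha_0=1/P_0(r)$ and $\alpha_s=1/P_s(z)$. Then $\alpha_0$ is real, $|\alpha_0|\le3\mu$, and $|\alpha_s|<1/\varepsilon$.

Let $x=(x^1,x^2)\in\mathbb{C}^2$, and take
\begin{equation}\label{eq:instance}
\begin{gathered}
W=\frac s2\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\otimes I_2,\quad f(x)=f_1(x^1)+f_2(x^2),\\
f_1=\mu|\cdot|^2+\phi,\qquad f_2=\mu|\cdot|^2-\phi .
\end{gathered}
\end{equation}
For every $\phi$, the restriction $F$ is $2\mu$-strongly convex and $x^*=0$. We will choose $\phi$ and $a>0$ so that
\begin{equation}\label{eq:orbit}
\begin{aligned}
x_k&=r^k(1,1)+az^k(1,-1),\\
u_k-2\mu x_k&=\alpha_0r^k(1,1)+a\alpha_sz^k(1,-1)
\end{aligned}
\end{equation}
is a trajectory of \eqref{eq:lti}.

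First consider the linear part. In a minimal realization $(A',B',C')$ of $P_s$, the state $(zI-A')^{-1}B'a\alpha_s$ and the input $a\alpha_sz^k$ produce the output $az^k$. This state is reached from zero by finitely many inputs with values in $\mathbb{C}=\mathbb{R}^2$. The same inputs produce the same outputs in the original realization. The same argument applies to $P_0$ at $r$. By superposition, \eqref{eq:orbit} is an input-output pair of the linear part from a reachable state.

It remains to enforce $u_k=\nabla f(x_k)$, that is,
\begin{equation}\label{eq:interp}
\nabla\phi(r^k\pm az^k)=a\alpha_sz^k\pm\alpha_0r^k,\qquad k\ge0 .
\end{equation}
Let $\vartheta:\mathbb{C}\to\mathbb{R}$ be a fixed $C^\infty$ function equal to $1$ for $|w|\le1$ and to $0$ for $|w|\ge2$. Put $\varrho=(r-1)/5=1/(100\tau)$ and, with $\langle\cdot,\cdot\rangle$ the inner product of $\mathbb{R}^2$,
\begin{align*}
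\phi_k(w)&=\langle a\alpha_sz^k,w\rangle+\frac{\alpha_0}{2a}\mathrm{Re}\big((r/z)^kw^2\big),\\
\phi(w)&=\sum_{k\ge0}\phi_k(w-r^k)\,\vartheta\Big(\frac{w-r^k}{\varrho r^k}\Big).
\end{align*}
The discs $|w-r^k|\le2\varrho r^k$ are disjoint, because $2\varrho(1+r)<r-1$, and they tend to infinity. Hence $\phi\in C^\infty$. The gradient of the real part of a holomorphic function is the conjugate of its derivative, so $\nabla\phi_k(\pm az^k)=a\alpha_sz^k\pm\alpha_0r^k$. Thus \eqref{eq:interp} holds if $a\le\varrho$. Rescaling each disc gives
\[
\|\nabla^2\phi\|\le c_0\Big(\frac{a|\alpha_s|}{\varrho}+\frac{|\alpha_0|}{a}\Big),
\]
where $c_0\ge1$ depends only on $\vartheta$.

Choose $a=12c_0/\kappa$ and $c_1=4800c_0^2$. Then $\tau\le\kappa/c_1$ gives $a\le\varrho$, and each of the two terms above is at most $l/4$. So $\|\nabla^2f\|\le2\mu+l/2\le3l/4$, and \eqref{eq:instance} is an instance. Its trajectory \eqref{eq:orbit} is unbounded, a contradiction. This proves \eqref{eq:small}.\\
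\textbf{Step 2}: the zero initial state suffices if $CB(0)\ne0$.\\
Let $(\tilde u_k,\tilde x_k)$, $0\le k<J$, be the inputs and outputs that steer zero to the initial state of \eqref{eq:orbit}. Put $e_k=\tilde u_k-\nabla f(\tilde x_k)$. Add to each of the two blocks a real coordinate $t$ with cost $\frac h2(t-1)^2$, where $h\in[2\mu,3\mu]$, and replace $I_2$ by $I_3$ in $W$.

From the zero state, both new coordinates follow the same sequence $t_k\to1$. Since $CB(0)\ne0$, $t_k-1$ is a polynomial in $h$ of degree exactly $k$. We can therefore choose $h$ so that the $t_k$ are distinct and different from $1$. Then there is $\varrho'>0$ with $|t_k-t_j|>2\varrho'$ for all $k<J$ and $j\ne k$. Give block $i$ the cost
\begin{multline*}
\epsilon^2f_i(w/\epsilon)+\tfrac h2(t-1)^2\\
+\epsilon\sum_{k<J}\langle e_k^i,w\rangle\,\vartheta(w)\,\vartheta\big((t-t_k)/\varrho'\big).
\end{multline*}
The last term has Hessian $O(\epsilon)$. The construction in Step~1 left a margin in both Assumptions~\ref{as:lip} and~\ref{as:sc}, so this is an instance for small $\epsilon>0$. If also $\epsilon\|\tilde x_k\|<1$ for $k<J$, then by induction the trajectory from zero has $t$-coordinates $t_k$ and $w$-coordinates $\epsilon\tilde x_0,\dots,\epsilon\tilde x_{J-1}$, followed by $\epsilon$ times \eqref{eq:orbit}. It is unbounded, so \eqref{eq:small} holds in this case too.\\
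\textbf{Step 3}: the bound transfers to $s=0$.\\
Assume $\tau\le\kappa/c_1$. The map
\[
s(\zeta)=\frac{1+1/\chi}2-\frac{1-1/\chi}4(\zeta+\zeta^{-1})
\]
sends the unit circle onto $[1/\chi,1]$, and $s(e^{-\gamma})=0$. For fixed $|w|>r$, consider
\[
\Phi(\zeta)=\sum_{j\ge1}p_j(s(\zeta))\,\zeta^{jK}w^{-j}.
\]
Each term is a polynomial in $\zeta$, since $\deg p_j\le jK$. By \eqref{eq:small} and Cauchy's estimate, $|p_j(s)|\le\varepsilon r^j$ on $[1/\chi,1]$. The series thus converges uniformly on the unit circle, and hence on the closed unit disc. On the circle, $|\Phi(\zeta)|=|P_{s(\zeta)}(w\zeta^{-K})|\le\varepsilon$. The maximum principle at $\zeta=e^{-\gamma}$ and continuity give
\begin{equation}\label{eq:small0}
|P_0(z)|\le\varepsilon\quad\text{for } |z|\ge re^{K\gamma}.
\end{equation}
\textbf{Step 4}: conclusion.\\
Let $c=1/(8c_1)$. If $\tau>\kappa/c_1$, then \eqref{eq:lowa} is immediate. Otherwise \eqref{eq:small0} holds. The function $P_0$ has McMillan degree $d$, and the roots of its monic denominator lie in the unit disc. Applying \eqref{eq:small0} on $|z|=2e^{K\gamma}$ and then the maximum principle, we see that its numerator is bounded by $\varepsilon(3e^{K\gamma})^d$ on $|z|\le2$. Put
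\[
t=3e^{K\gamma}(8l\varepsilon)^{1/d}.
\]
If $t\le1$, the denominator has modulus at least $t^d$ on $|z|=1+t$, so $|P_0|\le1/(8l)$ there. Lemma~\ref{lem:quad}(iii) gives $1+\tau t\ge\frac13\sqrt\kappa\log4$, and hence $\tau t\ge\sqrt\kappa/3$ because $\kappa\ge64$. If $t>1$, the last inequality follows from Lemma~\ref{lem:quad}(ii). Raising it to the power $d$ gives
\[
\tau^{d+1}\ge\frac{\kappa^{1+d/2}}{8c_1(9e^{K\gamma})^d},
\]
which implies \eqref{eq:lowa} by \eqref{eq:gamma}.

Now let $\tau\le\kappa^{3/4}$ and $\kappa\ge\kappa_0$. For large $\kappa_0$, \eqref{eq:small0} holds and Lemma~\ref{lem:quad}(iii) applies with $R=re^{K\gamma}$ and $\beta=c_1\kappa^{-1/4}$. It gives
\[
\frac{21}{20}+K\gamma\tau\ge\frac{\sqrt\kappa}3\log\frac{\kappa^{1/4}}{2c_1}.
\]
After enlarging $\kappa_0$, we obtain $K\gamma\tau\ge\frac1{15}\sqrt\kappa\log\kappa$, and \eqref{eq:lowb} follows. Finally, if $\tau>\kappa^{3/4}$ and $\chi\le\kappa^{1/3}$, then $K\tau\ge\sqrt{\chi\kappa}\,\kappa^{1/12}\ge\frac1{12}\sqrt{\chi\kappa}\log\kappa$.
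\end{proof}

\begin{remark}\label{rem:diverge}
The mechanism of Step~1 is as follows. At unit distance from $x^*$, the iterate moves by about $1/\tau$ per step. Over this distance the gradient across the subspace can change by $l/\tau$. This causes a constraint violation of size $|P_s|l/\tau$, which $f$ converts into a force of size $|P_s|l^2/\tau$ along the subspace. Condition \eqref{eq:small} says that this force must not overcome the restoring force $\mu$.

The proof uses the rate $\tau$ only for quadratic objectives. Therefore an LTI algorithm whose time constant on quadratics violates Theorem~\ref{thm:lower} diverges exponentially on some $C^\infty$ instance, from a reachable state.
\end{remark}

\section{Attainable Rates}
\subsection{Sharpness of the lower bounds}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:lip}--\ref{as:spec} with $\kappa\ge64$, there are LTI algorithms with
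\begin{enumerate}
\item[(i)] order at most $2$, $K=O(\sqrt\chi)$ and $\tau=O(\kappa^{2/3})$;
\item[(ii)] order at most $d$, $K\le C_d\sqrt\chi$ and $\tau\le C_d\kappa^{\frac12+\frac1{2d}}$, for each $d\ge3$;
\item[(iii)] order at most $2$, $K=O(\sqrt\chi\log\kappa)$ and $\tau=O(\sqrt\kappa)$.
\end{enumerate}
\end{theorem}

Part (i) matches \eqref{eq:lowa} for $d=2$. Part (ii) attains the exponent in \eqref{eq:lowa} with an order that is larger by one. Part (iii), which recovers the complexity of \cite{ye}, matches \eqref{eq:lowb}.

\begin{proof}
\textbf{Step 1}: the algorithm.\\
Let $d\ge2$, $\sigma\ge4l$, $\omega\in(0,1]$, $\theta=\sqrt{\mu/(2\sigma)}$ and $\beta=(1-\theta)/(1+\theta)$. Consider Nesterov's method \cite{nesterov} with input $g$ and relaxation $\omega$:
\begin{equation}\label{eq:nest}
\begin{aligned}
&y_k=\frac{p_k+\theta v_k}{1+\theta},\qquad \hat p_k=y_k-\frac{g_k}\sigma,\\
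&\hat v_k=(1-\theta)v_k+\theta y_k-\frac{g_k}{\sigma\theta},\\
&(p_{k+1},v_{k+1})=(1-\omega)(p_k,v_k)+\omega(\hat p_k,\hat v_k).
\end{aligned}
\end{equation}
Note that $\theta\hat v_k=\hat p_k-(1-\theta)p_k$. Let $q$ be the unit delay, $E=1-(1-\omega)q$, $\lambda=\omega q/E$, and $b_j=\sum_{i=0}^j\beta^i$. The transfer function from $g$ to $y$ is
\[
\frac1\sigma\Big(1-\frac1{(1-\lambda)(1-\beta\lambda)}\Big)=-\frac1\sigma\sum_{j\ge1}b_j\lambda^j .
\]
Deleting its first $d-2$ terms gives
\begin{align*}
&-\frac1\sigma\sum_{j\ge d-1}b_j\lambda^j=\frac{N(q)}{D(q)},\\
&N=-\sigma^{-1}(\omega q)^{d-1}(b_{d-1}E-\beta b_{d-2}\,\omega q),\\
&D=(1-q)(E-\beta\omega q)E^{d-2}.
\end{align*}
With $\Pi$ from \eqref{eq:filter}, the algorithm is
\begin{equation}\label{eq:alg}
x=\Pi\big[(1-(1-q)D)\,x+(1-q)N\,u\big].
\end{equation}
It uses gradient differences as in \cite{shi,ye}. The right-hand side involves only past values, so \eqref{eq:alg} has the form \eqref{eq:lti} with $K=\deg\Pi$. Its function $G_0$ is $N/D$ at $q=1/z$, which has degree at most $d$.

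A trajectory from a reachable state can be viewed as starting from zero, with $u_k=\nabla f(x_k)$ for all but finitely many $k$. Drive \eqref{eq:nest} from zero with $g=\bar u$. Since $D\bar x=Ng$,
\begin{equation}\label{eq:Delta}
\Delta:=\bar x-y=\frac1\sigma\sum_{j=1}^{d-2}b_j\lambda^jg .
\end{equation}
Let $e_k=g_k-\nabla F(\bar x_k)$. Then $\|e_k\|\le l\|x_k^\perp\|$ for all large $k$.\\
\textbf{Step 2}: a dissipation inequality.\\
Let $V(p,v)=F(p)-F(x^*)+\frac\mu4\|v-x^*\|^2$, $V_k=V(p_k,v_k)$ and $\hat V_k=V(\hat p_k,\hat v_k)$. In this step we translate so that $x^*=0$ and $F(0)=0$, and we drop the index $k$. For $w\in\ker T$, smoothness and strong convexity at $\bar x$ give
\begin{multline*}
F(\hat p)\le F(w)+(g-e)^\top(\hat p-w)\\
+\tfrac l2\|\hat p-\bar x\|^2-\tfrac\mu2\|w-\bar x\|^2 .
\end{multline*}
Take $w=p$ and $w=0$ with weights $1-\theta$ and $\theta$, and add
\[
\tfrac\mu4\|\hat v\|^2+\theta g^\top\hat v+\tfrac1{2\sigma}\|g\|^2
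\le\tfrac\mu4\big((1-\theta)\|v\|^2+\theta\|y\|^2\big),
\]
whose left-hand side equals $\frac\mu4\|(1-\theta)v+\theta y\|^2$. Use $\|y\|^2\le2\|\bar x\|^2+2\|\Delta\|^2$ and $\|\hat p-\bar x\|^2\le2\|\Delta\|^2+2\|g\|^2/\sigma^2$. The result is
\[
\hat V\le(1-\theta)V-\tfrac1{4\sigma}\|g\|^2+2l\|\Delta\|^2+\theta\|e\|\|\hat v\| .
\]
The last term is at most $\frac\theta2\hat V+\frac{2\theta}\mu\|e\|^2$. Solving for $\hat V$ and using the convexity of $V$, we obtain
\begin{multline}\label{eq:diss}
V_{k+1}\le\big(1-\tfrac{\omega\theta}2\big)V_k\\
+\omega\big(4l\|\Delta_k\|^2+\tfrac{4\theta}\mu\|e_k\|^2-\tfrac1{4\sigma}\|g_k\|^2\big).
\end{multline}
\textbf{Step 3}: closing the loop.\\
Let $\rho^2=1-\omega\theta/4$. For a sequence $w$, let $\|w\|_J^2=\sum_{k=0}^J\rho^{-2k}\|w_k\|^2$. In this step $O(1)$ means bounded in $J$. Put
\[
Q^2=\theta\|\sqrt V\|_J^2+\|g\|_J^2/\sigma .
\]
Multiplying \eqref{eq:diss} by $\rho^{-2k}$ and summing gives
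\begin{equation}\label{eq:Q}
Q\le4\sqrt l\,\|\Delta\|_J+4l\sqrt{\theta/\mu}\,\|x^\perp\|_J+O(1).
\end{equation}
A causal filter $\sum_jc_jq^j$ has gain at most $\sum_j|c_j|\rho^{-j}$ in this norm. So $q$ and $\lambda$ have gain at most $2$, and $(1-q)\lambda=\omega q(1-\lambda)$ has gain at most $6\omega$. By \eqref{eq:Delta},
\[
\|\Delta\|_J\le\frac{C_dQ}{\sqrt\sigma},\qquad \|(1-q)\Delta\|_J\le\frac{C_d\,\omega Q}{\sqrt\sigma}.
\]
From \eqref{eq:nest}, $\|y_{k+1}-y_k\|\le2\omega(\theta\|v_k-p_k\|+\|g_k\|/\sigma)$. Also $\theta\|v_k-p_k\|\le3\sqrt{V_k/\sigma}$ by strong convexity. Hence
\begin{equation}\label{eq:vel}
\|(1-q)\bar x\|_J\le\frac{C_d\,\omega Q}{\sqrt{\theta\sigma}}+O(1).
\end{equation}
The gains of $D$ and $N$ are at most $C_d$ and $C_d\omega^{d-1}/\sigma$, and $\|(1-q)u\|_J\le l\|(1-q)\bar x\|_J+3l\|x^\perp\|_J+O(1)$. Thus \eqref{eq:alg} and \eqref{eq:filter} give
\[
\|x^\perp\|_J\le C_d\delta\Big(\|x^\perp\|_J+\frac{l\omega^{d-1}}\sigma\|(1-q)\bar x\|_J\Big)+O(1).
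\]
There is $\delta_d\in(0,1)$ such that, for $\delta\le\delta_d$, the first term on the right is at most $\frac12\|x^\perp\|_J$. Combining this with \eqref{eq:Q} and \eqref{eq:vel},
\begin{equation}\label{eq:gain}
Q\le C_d\Big(\sqrt{l/\sigma}+\delta\omega^d(l/\sigma)^{3/2}\sqrt\kappa\Big)Q+O(1).
\end{equation}
Let $\Gamma=16C_d^2$, where $C_d\ge1$ is the constant in \eqref{eq:gain}. For (i), (ii) and (iii), respectively, choose $(\sigma,\omega,\delta)$ as
\[
(\Gamma l\kappa^{1/3},1,\delta_2),\quad(\Gamma l,\kappa^{-\frac1{2d}},\delta_d),\quad(\Gamma l,1,\delta_2/\sqrt\kappa).
\]
In each case \eqref{eq:gain} gives $Q\le Q/2+O(1)$, so $Q=O(1)$. Then $\sqrt{V_k}$, $\Delta_k$ and $x_k^\perp$ are $O(\rho^k)$, and so is $x_k-x^*$. The algorithm therefore has time constant $8/(\omega\theta)$, which gives the three claims.
\end{proof}

\subsection{Quadratic objectives}
The next result shows that the loss in Theorem~\ref{thm:lower} cannot be seen on quadratics, even indefinite ones.

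\begin{theorem}\label{thm:quad}
Let $\kappa\ge64$. There is an LTI algorithm of order $2$ with $K=O(\sqrt\chi)$ rounds that has time constant $2\sqrt\kappa$ on the instances with quadratic $f$.
\end{theorem}
\begin{proof}
Let $\theta=\kappa^{-1/2}$, $\beta=(1-\theta)/(1+\theta)$, $D=(1-q)(1-\beta q)$ and $N=(D-1)/l$. Use \eqref{eq:alg} with both explicit factors $1-q$ replaced by $(1-q)^4$. From a reachable state we have $D\bar x=N\bar u$. This equation and the component of the recursion across $\ker T$ form, for large $k$, a homogeneous linear recursion for $x_k-x^*$. It suffices to exclude modes $z^kw$ with $0\ne w\in\mathbb{C}^n$ and $|z|\ge1-\theta/2$.

For such a mode, put $q=1/z$ and $M=\min_{h\in[\mu,l]}|D-hN|$. The Hessian of $F$ is symmetric with spectrum in $[\mu,l]$, and $|q|\le2$. The two components of the recursion therefore give
\begin{equation}\label{eq:mode}
\begin{aligned}
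M\|\bar w\|&\le c_2\|w^\perp\|,\\
\|w^\perp\|&\le c_2\delta\big(\|w^\perp\|+|1-q|^4\|\bar w\|\big),
\end{aligned}
\end{equation}
with an absolute constant $c_2$.

We have $D-hN=(1-z_1q)(1-z_2q)$, where $z_1,z_2$ are the roots of $\zeta^2-(1+\beta)t\zeta+\beta t$ with $t=1-h/l\in[0,1-\theta^2]$. They are conjugate and lie on the circle $|\zeta-a|=a$, where $a=(1-\theta)/2$. Since $|z|-2a$ is positive and at least $\big||z|-1\big|$, the quantity
\[
|z-a|^2-a^2=|z|(|z|-2a)+2a(|z|-\mathrm{Re}\,z)
\]
is positive and at least $a|z-1|^2$. Hence $|z-z_i|\ge|z-a|-a\ge a|z-1|^2/(2|z|)$. This gives $M>0$ and $M\ge|1-q|^4/64$. For a small absolute $\delta$, \eqref{eq:mode} now forces $w=0$.
\end{proof}

\begin{remark}
The loss also disappears under the stronger condition used in \cite{linagahara}, namely $(\nabla f(x)-\nabla f(x'))^\top(x-x')\ge\mu\|\bar x-\bar x'\|^2$ for all $x,x'\in\mathbb{R}^n$. Adding $\frac l2x^\top(I-\Pi)x$ with $\delta=1/2$ then makes $f$ strongly convex with condition number $O(\kappa)$, and the algorithm of \cite{salim} applies.
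\end{remark}

\subsection{Periodic algorithms}
A \emph{periodic algorithm} has the form \eqref{eq:lti} with $A,B,C$ depending periodically on $k$. We build one from the accelerated inexact proximal point method of Monteiro and Svaiter \cite{monteiro}; related distributed schemes appear in \cite{cao}. Its purpose is to establish a separation from \eqref{eq:lowb}, and we do not claim that it is optimal.

\begin{theorem}\label{thm:periodic}
Under Assumptions~\ref{as:lip}--\ref{as:spec} with $\kappa\ge64$, there is a periodic algorithm with $K=1$, with $m$ bounded by an absolute constant, and with time constant
\[
\tau=O\big(\sqrt{\chi\kappa}\,(\log\log\kappa)^2\big).
\]
\end{theorem}
\begin{proof}
The \emph{cost} of a routine is its number of gradient evaluations and products by $W$. For $\nu\in(\ker T)^\perp$, define
\begin{align*}
\mathcal D(x,\nu)&=\|x-x^*\|+\|\nu+\nabla f(x^*)\|/l,\\
\mathcal E(x,\nu)&=\|x^\perp\|+\|\nu+\nabla f(\bar x)^\perp\|/l .
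\end{align*}
Then $\mathcal E\le2\mathcal D$ and $\mathcal D\le2\|\bar x-x^*\|+\mathcal E$, and $\mathcal E$ is $2$-Lipschitz in $x$. To \emph{clean} a point $x$ means to perform, in this order,
\[
x\leftarrow\Pi x,\quad \hat g\leftarrow\Pi(\nabla f(x)+\nu),\quad \nu\leftarrow\hat g-\nabla f(x).
\]
This preserves $\bar x$ and the condition $\bar\nu=0$. If $\mathcal E$ is the value before cleaning, then \eqref{eq:filter} gives $\|\hat g-\nabla F(\bar x)\|\le l\delta\mathcal E$, and the value after cleaning is at most $3\delta\mathcal E$.\\
\textbf{Step 1}: from proximal steps to halving.\\
In this step we assume only $\kappa\ge2$. Let $\mu\le\sigma\le8l$, and let $p(y)$ minimize $F+\frac\sigma2\|\cdot-\bar y\|^2$. Suppose that a routine of cost $n_\sigma$ computes from $(y,\nu)$ a point $x^+$ with
\begin{equation}\label{eq:prox}
\|x^+-p(y)\|\le\frac{\sigma\|\bar y-p(y)\|}{4(l+\sigma)}+2\mathcal E(y,\nu).
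\end{equation}
We claim that $\mathcal D$ can then be halved at cost
\begin{equation}\label{eq:cost}
O\big(\sqrt{\sigma/\mu}\,(n_\sigma+\sqrt\chi\log\kappa)\big).
\end{equation}
Let $a_k=(k+1)/(2\sigma)$, $\Sigma_k=\sum_{j<k}a_j$ and $J=\lceil16\sqrt{\sigma/\mu}\,\rceil$. Start from $x_0=v_0=x$, and let $\mathcal D_0=\mathcal D(x,\nu)$. For $k=0,\dots,J-1$:
\begin{enumerate}
\item clean $(\Sigma_kx_k+a_kv_k)/\Sigma_{k+1}$ to obtain $y_k$;
\item compute $x^+$ from $(y_k,\nu)$, and clean it to obtain $x_{k+1}$ and $\hat g$;
\item set $v_{k+1}=v_k-a_k\hat g$.
\end{enumerate}
Suppose that every cleaning so far has left $\mathcal E\le\eta$ and a gradient error at most $l\eta$. Put $g=\nabla F(\bar x_{k+1})$, $w=\bar x_{k+1}-\bar y_k$ and $\zeta=g+\sigma w$. We have $\|\zeta\|\le(l+\sigma)\|x^+-p(y_k)\|$ and $\|\bar y_k-p(y_k)\|\le\|w\|+\|\zeta\|/\sigma$. With \eqref{eq:prox}, these give
\[
\|\zeta\|\le\tfrac\sigma3\|w\|+3(l+\sigma)\eta .
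\]
Let $U_k=\Sigma_k(F(\bar x_k)-F(x^*))+\frac12\|\bar v_k-x^*\|^2$. If $\hat g$ were equal to $g$, convexity of $F$ and $\sigma a_k^2\le\Sigma_{k+1}$ would give
\begin{align*}
U_{k+1}-U_k&\le\Sigma_{k+1}\big(g^\top w+\tfrac1{2\sigma}\|g\|^2\big)\\
&=\tfrac{\Sigma_{k+1}}{2\sigma}\big(\|\zeta\|^2-\sigma^2\|w\|^2\big)\le\kappa^{O(1)}\eta^2 .
\end{align*}
The error in $\hat g$ moves $v_{k+1}$ by at most $a_kl\eta$. Therefore $\sqrt{U_{k+1}}\le\sqrt{U_k}+\kappa^{O(1)}\eta$.

Take $\eta=\kappa^{-c_3}\mathcal D_0$ with a large absolute constant $c_3$. Since $U_0\le\mathcal D_0^2/2$, we keep $U_k\le\mathcal D_0^2$, and also $\|v_k^\perp\|\le\mathcal D_0+\Sigma_Jl\eta\le2\mathcal D_0$. By strong convexity, \eqref{eq:prox} and $\|p(y)-x^*\|\le\|\bar y-x^*\|$, all points up to the next one to be cleaned lie within $\kappa^{O(1)}\mathcal D_0$ of $x^*$. Thus $\mathcal E\le\kappa^{O(1)}\mathcal D_0$ before the next cleaning. Choosing $\delta=\kappa^{-c_4}$ with a large absolute constant $c_4$ closes the induction.

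Finally, $\|\bar x_J-x^*\|^2\le2\mathcal D_0^2/(\mu\Sigma_J)\le\mathcal D_0^2/32$, so $\mathcal D(x_J,\nu)\le\mathcal D_0/2$. Each cleaning costs $O(\sqrt\chi\log\kappa)$, which proves \eqref{eq:cost}.\\
\textbf{Step 2}: two applications of Step~1.\\
For $\sigma=8l$, the point $x^+=y-(\nabla f(y)+\nu)/\sigma$ satisfies \eqref{eq:prox}, because $p(y)=\bar y-\nabla F(p(y))/\sigma$. This gives a first halving routine, of cost $O(\sqrt{\chi\kappa}\log\kappa)$.

Now take $\sigma=l/\log^2\kappa$. The function $f+\frac\sigma2\|\cdot-y\|^2$ satisfies Assumptions~\ref{as:lip} and~\ref{as:sc} with constants $l+\sigma$ and $\sigma$. Its condition number is $\kappa'=1+\log^2\kappa$, and its constrained minimizer is $p(y)$. For this function, $\mathcal D(y,\nu)$ is at most $2\|\bar y-p(y)\|+2\mathcal E(y,\nu)$, where $\mathcal E$ still refers to $f$. Apply the first routine to it $\lceil\log_2(8\kappa')\rceil$ times, using a copy of $\nu$. This yields \eqref{eq:prox} with $n_\sigma=O(\sqrt{\chi\kappa'}\log^2\kappa')$. Then \eqref{eq:cost} is $O(\sqrt{\chi\kappa}(\log\log\kappa)^2)$.

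Repeat this second routine indefinitely, with one gradient evaluation or one product per iteration. During products the output is held at the last evaluation point. The coefficients do not depend on the instance. Only a bounded number of vectors is stored, since $\Pi$ is computed by a three-term recurrence. The condition $\bar\nu=0$ holds in every reachable state. In each period, all evaluation points at both levels lie within $\kappa^{O(1)}\mathcal D_0$ of $x^*$, and $\mathcal D_0$ is halved. This proves the theorem.
\end{proof}

\section{Applications to Distributed Optimization}
Consider $n_a$ agents that minimize $\sum_if_i(w)$ over a network with weighted Laplacian $L$. This is problem \eqref{eq:problem} with $f(x)=\sum_if_i(x^i)$ and $W=L\otimes I$. A round is one exchange of messages between neighbors.

\begin{assumption}\label{as:dist}
Each $\nabla f_i$ is $l$-Lipschitz, and $\frac1{n_a}\sum_if_i$ is $\mu$-strongly convex. The graph is undirected and connected, and the nonzero eigenvalues of $L$ lie in $[1/\chi,1]$ with $\chi\ge4$.
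\end{assumption}

Assumption~\ref{as:dist} implies Assumptions~\ref{as:lip}--\ref{as:spec}, and the algorithms constructed above are distributed. Conversely, all instances used in Lemma~\ref{lem:quad} and Theorem~\ref{thm:lower} can be taken to have two agents with at most three variables each. So Theorem~\ref{thm:lower} holds for algorithms that are required to converge only under Assumption~\ref{as:dist}.

One may even require the spectral gap to equal $1/\chi$. Let agents $3$ and $4$ be copies of agents $1$ and $2$. Take the Laplacian with eigenvalue $s$ on $(1,-1,1,-1)$ and $(1,-1,-1,1)$, and eigenvalue $1/\chi$ on $(1,1,-1,-1)$. Its edge weights are positive, and the two-agent trajectories are simply duplicated.

\subsection{The cost of time invariance}
Theorems~\ref{thm:lower}, \ref{thm:upper} and~\ref{thm:periodic} give the following.

\begin{corollary}
Let Assumption~\ref{as:dist} hold with $\chi$ fixed and $\kappa\to\infty$, and consider LTI algorithms in the sense of Definitions~\ref{def:lti} and~\ref{def:tau}.
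\begin{enumerate}
\item[(i)] For every sufficiently large fixed $K$, the best time constant among algorithms of order at most $2$ is $\Theta(\kappa^{2/3})$.
\item[(ii)] Over all orders and all $K$, the best value of $K\tau$ is $\Theta(\sqrt\kappa\log\kappa)$. A periodic algorithm improves on it by a factor $\Omega(\log\kappa/(\log\log\kappa)^2)$.
\end{enumerate}
\end{corollary}

These are statements about the true rates. No choice of IQC multipliers or Lyapunov functions can certify better ones for this class.

\subsection{The logarithmic factor of Mudag}
For any positive step size, any momentum parameter in $[0,1)$ and any mixing polynomial, Mudag \cite[Algorithm~1]{ye} has the form \eqref{eq:lti} with $d\le2$ and $CB(0)\ne0$. Its prescribed initialization at the origin is the state $\xi_0=0$. Inequality \eqref{eq:lowa} then gives the next result.

\begin{corollary}
Let $\kappa\ge64$. Suppose that Mudag, tuned to $\mu,l,\chi$ and started at the origin, uses $K$ rounds per iteration and converges as $O(e^{-k/(C_0\sqrt\kappa)})$ on all problems satisfying Assumption~\ref{as:dist}. Then
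\[
K\ge\frac{\sqrt\chi}{18}\log\kappa-\frac{\sqrt\chi}{3}\log\frac{C_0}c .
\]
\end{corollary}

Hence the factor $\log\kappa$ cannot be removed by a sharper analysis or by retuning this algorithm.

\section{Conclusion}
When strong convexity holds only on the constraint subspace and the objective may be nonconvex elsewhere, LTI algorithms with one gradient per iteration are not order-optimal. Relative to $\sqrt\kappa$, they lose a power of $\kappa$ if their order and their number of rounds are bounded, and a factor $\log\kappa$ in rounds in general. For order $d\ge3$ and a sufficiently large fixed number of rounds, we have located the optimal exponent only between $\frac12+\frac1{2d+2}$ and $\frac12+\frac1{2d}$. Closing this gap, and treating LTI algorithms with several gradient evaluations per iteration, remain open.

\end{document}
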